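# A quadratic width barrier for enhanced uncertainty quantification variational autoencoders on linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enhanced uncertainty quantification variational autoencoder (eUQ-VAE) of Tonini and Dede' recovers the posterior of an affine Gaussian inverse problem when its loss is minimized for one observation. We study how far this guarantee extends to one encoder serving all observations. We keep their Cholesky output layer and denote by $N$ the number of features feeding it. For $D$ parameters, exactness on all linear problems requires $N\ge D(D+3)/2$, and that many features suffice. For every $N\le (D-1)(D+2)/2$, we construct diagonal problems with two vanishing noise levels on which every near-minimizer of the expected loss returns, in some coordinates, the prior mean with vanishing variance. For denoising at a fixed noise level and $N\ge D$, the least expected reverse Kullback–Leibler error of any encoder is $\min\{\frac12\log D,\log_+(D^2/N)\}$ up to an additive constant. The total variation error tends to one if $N=o(D^2)$. At stationary points with weight decay on the output layer, the denoising lower bounds also hold with the training set size in place of $N$. Deleting one term of the loss and adjusting the post-processing removes the barrier.

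**Keywords:** Bayesian inverse problem, variational autoencoder, amortized inference, lower bounds.

**MSC codes:** 68T07, 62F15, 65J22.

## 1. Introduction

A Bayesian inverse problem asks for the distribution of model parameters given noisy data [13]. Variational autoencoders move the cost of this task to an offline phase: an encoder is trained once and then evaluated on each new observation. The approach is useful only if the same encoder is accurate for most observations.

Goh et al. [2] introduced uncertainty quantification variational autoencoders, whose output layer returns a mean and a Cholesky factor. In the eUQ-VAE of Tonini and Dede' [1], these outputs describe a proxy distribution, which is then transformed into a posterior estimate. For affine forward maps, every stationary point of the eUQ-VAE loss gives the exact posterior [1, Theorem 3]. The same holds for the weights of a single-layer network [1, Corollary 4]. Both results concern one observation, and generalization from small datasets is examined numerically. A later work [3] removes the sample mean from the loss and treats general forward maps, and [4] compares variational objectives as the conditioning of the posterior varies.

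The error caused by sharing one encoder among observations is called the amortization gap [5]. Margossian and Blei [6] characterize the model classes in which some encoder closes it, and study the required capacity mainly by experiments. Pareek and Risteski [7] prove encoder size lower bounds for nonlinear decoders under a complexity assumption, and Young [8] analyzes amortization for neural processes. A linear Gaussian posterior has a linear mean and a constant covariance, so one affine layer represents it. We know of no previous width or sample lower bound for the eUQ-VAE.

This work shows that the eUQ-VAE needs quadratically many features even for linear problems. The cause is that its optimal proxy covariance depends on the data, although the posterior covariance does not. We prove two main results for the output layer of [1].

The first concerns training. Suppose that $k$ parameters are measured much more accurately than the others. In a suitable small-noise limit, minimizing the expected loss devotes the first $k(k+3)/2$ features to these $k$ parameters. Until the width exceeds this number, the other parameters are reported at their prior mean with vanishing variance. Each further feature recovers exactly one more direction (Theorem 6).

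The second holds for any training procedure. On the denoising problem we determine the best expected Kullback–Leibler error at every width $N\ge D$, up to an additive constant. We also show that a vanishing total variation error requires $(\frac12-o(1))D^2$ features (Theorem 8).

The paper is organized as follows. Section 2 gives the setting and the auxiliary results. Section 3 proves the lower bounds, the matching constructions and the correction of the loss. Section 4 discusses consequences and limitations.

## 2. Amortized Bayesian inverse problems

Consider the model
$$Y=FU+E,\qquad U\sim\mathcal N(0,I_D),\quad E\sim\mathcal N(0,I_O),$$
with $U$ and $E$ independent. The posterior is $p_y=\mathcal N(m,H^{-1})$, where
$$H=I+F^TF,\qquad m=m(y)=H^{-1}F^Ty.$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|x\|_A^2=x^TAx$.

Fix $\alpha\in(0,1)$, and set $\lambda=(1-\alpha)/\alpha$ and $B_x=I+xx^T$. After division by $\alpha$ and subtraction of a function of $y$, the affine loss of [1] is
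$$\ell_y(\mu,\Gamma)=\lambda\operatorname{tr}(\Gamma^{-1}B_\mu)+\operatorname{tr}(H\Gamma)+\|\mu-m\|_H^2. \tag{1}$$
The posterior estimate is $q_y=\mathcal N(\mu_{\rm post},\Gamma_{\rm post})$, with
$$\Gamma_{\rm post}=\lambda^{-1}\Gamma B_\mu^{-1}\Gamma,\qquad \mu_{\rm post}=\mu+\lambda\Gamma_{\rm post}\Gamma^{-1}\mu=\mu+\Gamma B_\mu^{-1}\mu. \tag{2}$$
The stationarity conditions of (1) are $\lambda\Gamma^{-1}B_\mu\Gamma^{-1}=H$ and $\lambda\Gamma^{-1}\mu=H(m-\mu)$. They give $q_y=p_y$, which is the exactness statement of [1, Theorem 3].

*Remark.* The formula for $\mu_{\rm post}$ printed in [1] contains the unknown covariance $H^{-1}$ where (2) has its estimate $\Gamma_{\rm post}$. The two agree at stationary points. Our statements on exactness and on total variation hold for either version, as explained after Lemma 1.

We prepare the lower bounds in four steps:

1. Express width as a rank constraint and relate the error measures (Section 2.1).
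2. Count the features of an exact encoder (Section 2.2).
3. Show that a minimizer with too few features uses all of them and has no ties (Section 2.3).
4. Bound the error of a Cholesky factor confined to a subspace (Section 2.4).

### 2.1. Encoders and posterior errors

Let $L$ be lower triangular with positive diagonal. Its *coordinates* $c(L)$ are its strictly lower entries and the logarithms of its diagonal entries. Put
$$N_k=k(k+3)/2.$$

An *encoder* is a measurable map $z:y\mapsto(\mu,c(C))\in\mathbb R^{N_D}$, with $\Gamma=CC^T$. This is the parametrization of [1]. Its *rank* is the least dimension of an affine subspace containing $z(Y)$ almost surely. If an affine output layer is fed by $N$ neurons, the rank is at most $N$, whatever the preceding layers are. The same observation underlies the softmax bottleneck [9].

The *risk* of an encoder is $\mathcal R=\mathbb E\,\ell_Y(\mu(Y),\Gamma(Y))$. Let $\mathcal R_N$ be its infimum over encoders of rank at most $N$.

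*Remark.* ReLU networks with last hidden width $N$ and unrestricted earlier layers have the same infimum. Indeed, write $z=z_0+W\phi(y)$ with $\phi(y)\in\mathbb R^N$. By truncation we may take $\phi$ bounded, and by a shift positive. Such a map is a bounded almost-everywhere limit of ReLU networks. Dominated convergence applies to both approximations.

An encoder is *exact* if $q_Y=p_Y$ almost surely. Its errors are the random variables
$$\mathrm{KL}=KL(q_Y\|p_Y),\qquad \mathrm{TV}=\sup_A|q_Y(A)-p_Y(A)|.$$
Set $Z=H^{1/2}\Gamma_{\rm post}H^{1/2}$ and $\Delta(Z)=\operatorname{tr}Z-D-\log\det Z$. Then
$$\mathrm{KL}=\tfrac12\Delta(Z)+\tfrac12\|\mu_{\rm post}-m\|_H^2. \tag{3}$$

**Lemma 1.** *The following hold, with constants independent of $D$ and $F$.*

*(i) $\|\mu_{\rm post}-\mu\|_H^2\le\lambda\|Z\|$ and $\|\mu-m\|_H^2\le K_\alpha(1+\mathrm{KL})$.*

*(ii) If $\mathrm{TV}\le t<1$, then $\mathrm{KL}\le K_t\,\mathrm{TV}$.*

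*Proof.* (i) We have
$$H^{1/2}(\mu_{\rm post}-\mu)=(H^{1/2}\Gamma B_\mu^{-1/2})(B_\mu^{-1/2}\mu).$$
The matrix has squared norm $\lambda\|Z\|$, and the vector has norm at most one. Since $\zeta-1-\log\zeta\ge\zeta/2-1$, (3) gives $\|Z\|\le2+4\,\mathrm{KL}$. The second bound follows from (3) and the triangle inequality.

(ii) Let $\zeta_i$ be the eigenvalues of $Z$ and $w=H^{1/2}(\mu_{\rm post}-m)$. Gaussian integration and $\int\sqrt{p_yq_y}\ge1-\mathrm{TV}$ give
$$\frac12\sum_i\log\frac{1+\zeta_i}{2\sqrt{\zeta_i}}+\frac14w^T(I+Z)^{-1}w=-\log\int\sqrt{p_yq_y}\le\frac{\mathrm{TV}}{1-t}.$$
Every term is nonnegative, so all $\zeta_i$ lie in a compact subinterval of $(0,\infty)$ depending only on $t$. There, $\zeta-1-\log\zeta$ is at most a constant times $\log\frac{1+\zeta}{2\sqrt\zeta}$, since both vanish only at $1$, to second order. Comparison with (3) concludes the proof. ∎

*Remark.* For the formula printed in [1], the same factorization gives $\|\mu_{\rm post}-\mu\|_H^2\le\lambda\|Z^{-1}\|\le\lambda e^{1+2\mathrm{KL}}$. Hence, for either version,
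$$\mathrm{TV}\le t<1\quad\Longrightarrow\quad\|\mu-m\|_H\le K_{\alpha,t}. \tag{4}$$
The total variation statements below need no other information on $\mu_{\rm post}$.

### 2.2. Exact encoders

For $x\in\mathbb R^k$, set
$$\beta=\sqrt{1+|x|^2},\qquad S_j=1+\beta+x_1^2+\dots+x_j^2\quad(0\le j\le k).$$
Checking the eigenvalue in direction $x$ shows that
$$B_x^{1/2}=I+xx^T/S_0,\qquad B_x^{-1/2}=I-xx^T/S_k. \tag{5}$$
Eliminating the first $j$ variables of $B_x^{1/2}$ leaves the Schur complement $I+x_{>j}x_{>j}^T/S_j$. The Cholesky factor $\Lambda(x)$ of $B_x^{1/2}$ is therefore
$$\Lambda_{jj}=\sqrt{S_j/S_{j-1}},\qquad \Lambda_{ij}=\frac{x_ix_j}{\sqrt{S_jS_{j-1}}}\quad(i>j). \tag{6}$$

For a $k\times k$ factor $L$ with coordinates $c$, define
$$\psi(x,c)=\|L\|_F^2+\|L^{-1}\|_F^2+|L^{-1}x|^2.$$
Since $e^{2t}+e^{-2t}\ge2+t^2$, we have $\psi\ge2+|c|^2$.

**Lemma 2.** *The only critical point of $\psi(x,\cdot)$ is its minimizer $c_0(x)=c(\Lambda(x))$. The graph of $c_0$ lies in no proper affine subspace of $\mathbb R^{N_k}$.*

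*Proof.* The map $c\mapsto G=LL^T$ is a diffeomorphism onto the positive definite matrices, and $\psi=\operatorname{tr}G+\operatorname{tr}(G^{-1}B_x)$. The critical point equation is $G^2=B_x$, and a minimizer exists by coercivity.

Consider a linear relation among the functions $1$, $x_i$, $\Lambda_{ij}$ with $i>j$, and $\log\Lambda_{jj}$. Under the sign changes $x_i\mapsto\epsilon_ix_i$, they are multiplied by $1$, $\epsilon_i$, $\epsilon_i\epsilon_j$ and $1$, respectively. Averaging the relation against $\epsilon_i$ and $\epsilon_i\epsilon_j$ shows that the coefficients of $x_i$ and $\Lambda_{ij}$ vanish. Evaluation at $x=0$ eliminates the constant. At $x=e_j$, the only nonzero remaining function is $\log\Lambda_{jj}$, so its coefficient vanishes too. ∎

For the *denoising problem* $F=sI_D$ with $s>0$, we use the notation
$$h=1+s^2,\quad v=s^2/h,\quad\kappa=\sqrt{h/\lambda},\quad L=\sqrt\kappa\,C,\quad G=LL^T. \tag{7}$$
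Then $m(Y)\sim\mathcal N(0,vI)$ and $Z=GB_\mu^{-1}G$. The coordinates of $L$ are an invertible affine function of those of $C$.

**Proposition 3.** *For every $F$, the risk has a minimizer over encoders of rank at most $N_D$, and every such minimizer is exact. For $F=sI_D$, every exact encoder has rank $N_D$.*

*Proof.* Rank at most $N_D$ is no constraint. The loss is coercive in the encoder outputs, so it can be minimized measurably for each $y$. Every minimizer of the risk does this almost surely, and stationary points are exact.

Now let $F=sI_D$ and let the encoder be exact. From $Z=I$ we get $G=B_\mu^{1/2}$, that is, $L=\Lambda(\mu)$. Then (2) gives
$$m=\mu+\frac{\mu}{\kappa\sqrt{1+|\mu|^2}}.$$
The right side is a homeomorphism of $\mathbb R^D$, so $\mu(Y)$ has full support. Lemma 2 shows that the rank is $N_D$. ∎

### 2.3. Minimizers under a rank constraint

Fix $N\ge k$. Call a random vector $(X,c)$ in $\mathbb R^{N_k}$ *admissible* if $X\sim\mathcal N(0,I_k)$ and $(X,c)$ lies almost surely in an affine subspace of dimension at most $N$. The vector $c$ may depend on randomness other than $X$. Let $e_N$ be the infimum of $\mathbb E\psi(X,c)$ over admissible vectors. The choice $c=0$ shows that it is finite.

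**Lemma 4.** *Suppose that an admissible $(X,c^*)$ attains $e_N$. Then $c^*$ is almost surely a function of $X$, and the smallest affine subspace carrying $(X,c^*)$ has dimension $\min\{N,N_k\}$.*

The exclusion of ties in the proof adapts a familiar argument for optimal quantizers [10].

*Proof.* If $N\ge N_k$, then $c^*=c_0(X)$ and Lemma 2 applies. Assume $N<N_k$.

For an affine subspace $V$ projecting onto the $x$-space, put
$$\Psi_V(x)=\min\{\psi(x,c):(x,c)\in V\},$$
and let $M_V(x)$ be the set of minimizers. By coercivity, $\Psi_V$ is continuous and $M_V$ is compact-valued and upper hemicontinuous. In particular, $M_V$ has a measurable selection. Thus
$$e_N=\inf_{\dim V\le N}\mathbb E\Psi_V(X). \tag{8}$$
From now on, $V$ is the smallest affine subspace carrying $(X,c^*)$. It attains (8), and $c^*\in M_V(X)$ almost surely.

*Dimension.* By Lemma 2, $c^*\ne c_0(X)$ with positive probability. Hence some partial derivative $\partial_{c_i}\psi(X,c^*)$ is nonzero with positive probability. Adding this coordinate direction to $V$ strictly decreases $\mathbb E\Psi_V(X)$. Therefore $\dim V=N$.

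*Absence of ties.* Let $A$ be an affine map of the $c$-space into itself. The subspaces
$$V_t=\{(x,c+tA(c)):(x,c)\in V\}$$
all compete in (8). We first bound their difference quotients.

Both $\psi$ and $\nabla_c\psi$ are polynomials in $x$, the strictly lower entries of $L$, and the numbers $L_{jj}^{\pm1}$. Choose an affine map $c_1$ whose graph lies in $V$. Testing with $c_1(x)+tA(c_1(x))$ gives
$$\Psi_{V_t}(x)\le\omega(x):=e^{K(1+|x|)}\qquad(|t|\le1).$$
For $c\in M_V(x)$, it follows that $|c|\le\omega$, $L_{jj}^{\pm1}\le\omega$ and $|A(c)|\le K'\omega$.

If $|t|\le1/\omega$, the segment from $c$ to $c+tA(c)$ has length at most $K'$. On it, $|\nabla_c\psi|$ is bounded by a constant times a fixed power of $\omega$. If $1/\omega<|t|\le1$, then $\Psi_{V_t}-\Psi_V\le\omega\le|t|\omega^2$. In both cases,
$$\frac{\Psi_{V_t}(x)-\Psi_V(x)}{|t|}\le e^{K''(1+|x|)},$$
which is integrable under the Gaussian law.

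Let $g^-(x)$ and $g^+(x)$ be the minimum and maximum of $\nabla_c\psi(x,c)\cdot A(c)$ over $M_V(x)$. Test $V_t$ with a point attaining $g^-$, and $V_{-t}$ with a point attaining $g^+$. Optimality of $V$ and the reverse Fatou lemma give
$$0\le\limsup_{t\downarrow0}\mathbb E\,\frac{\Psi_{V_t}(X)+\Psi_{V_{-t}}(X)-2\Psi_V(X)}{t}\le\mathbb E[g^-(X)-g^+(X)].$$
Thus $g^-=g^+$ almost everywhere.

Let $A$ range over a basis of the affine maps. For almost every $x$, all the functions $\partial_{c_i}\psi$ and $c_j\,\partial_{c_i}\psi$ are then constant on $M_V(x)$. If some $\partial_{c_i}\psi$ is nonzero there, every $c_j$ is constant. Otherwise $M_V(x)=\{c_0(x)\}$ by Lemma 2. In both cases $M_V(x)$ is a single point. ∎

### 2.4. Cholesky factors confined to a subspace

Fix $1\le J<D$. For a $D\times D$ matrix $A$, let $[A]$ keep the entries with $i>j>J$ and set the others to zero. We use the separation of the Gaussian divergence over the columns of a triangular factor, as in [11]. Here the columns are coupled by a subspace constraint.

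**Lemma 5.** *Let $\mu\in\mathbb R^D$, let $L$ be lower triangular with positive diagonal, and set $G=LL^T$ and $Z=GB_\mu^{-1}G$. Evaluate $S_j$ and $\Lambda$ at $\mu$. Then*
$$\tfrac12\Delta(Z)\ge\frac{S_J}{S_D}\,\|[L]-[\Lambda]\|_F^2. \tag{9}$$
*Suppose also that $\max_j\mu_j^2\le S_J/4$ and that $[L]$ belongs to a linear space with orthogonal projector $\Pi$. Then*
$$\tfrac12\Delta(Z)\ge\log\frac{S_D}{S_J}-2-\frac{2\,\|\Pi[\mu\mu^T]\|_F^2}{S_DS_J}. \tag{10}$$

*Proof.* Put $Q=B_\mu^{-1/2}$, $A=QG$ and $T=\Lambda^{-1}L$. Then $Z=A^TA$, $\operatorname{tr}A=\|T\|_F^2$ and $\det A=(\det T)^2$. Write $T_j$ for the $j$-th column of $T$, and likewise for $L$ and $\Lambda$. Since $\|A\|_F^2\ge2\operatorname{tr}A-D$,
$$\tfrac12\Delta(Z)\ge\sum_j\chi_j,\qquad\chi_j=|T_j|^2-1-2\log T_{jj}.$$
The inequality
$$d^2-1-2\log d\ge(d-1)^2 \tag{11}$$
shows that $\chi_j\ge|T_j-e_j|^2=\|L_j-\Lambda_j\|_Q^2\ge0$.

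If $w$ is supported on the coordinates after $J$, then (5) and the Cauchy–Schwarz inequality give
$$\|w\|_Q^2=|w|^2-\frac{(\mu\cdot w)^2}{S_D}\ge\frac{S_J}{S_D}|w|^2. \tag{12}$$
Applying this to $L_j-\Lambda_j$ for $j>J$ proves (9).

For $j>J$, write $L_j=d_je_j+l_j$ with $l_j$ supported below the diagonal, and set $t_j=\mu\cdot l_j$. By (5), (6) and (12),
$$\chi_j\ge\log\frac{S_j}{S_{j-1}}+(d_j^2-1-2\log d_j)-\frac{d_j^2\mu_j^2}{S_D}-\frac{2d_j\mu_jt_j}{S_D}+\frac{S_J}{S_D}|l_j|^2.$$
Since $|t_j|\le\sqrt{S_D}\,|l_j|$, we have
$$\frac{2|(d_j-1)\mu_jt_j|}{S_D}\le\frac{S_J}{2S_D}|l_j|^2+\frac{2\mu_j^2}{S_J}(d_j-1)^2,\qquad\frac{d_j^2\mu_j^2}{S_D}\le\frac{2\mu_j^2}{S_D}+\frac{2\mu_j^2}{S_J}(d_j-1)^2.$$
As $4\mu_j^2\le S_J$, the terms in $(d_j-1)^2$ are absorbed by (11). Hence
$$\chi_j\ge\log\frac{S_j}{S_{j-1}}-\frac{2\mu_j^2}{S_D}+\frac{S_J}{2S_D}|l_j|^2-\frac{2\mu_jt_j}{S_D}.$$

Sum over $j>J$. We have $\sum\mu_j^2\le S_D$, $\sum|l_j|^2=\|[L]\|_F^2$ and
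$$\sum_{j>J}\mu_jt_j=\langle[L],[\mu\mu^T]\rangle\le\|[L]\|_F\,\|\Pi[\mu\mu^T]\|_F.$$
Minimizing the resulting quadratic in $\|[L]\|_F$ proves (10). ∎

## 3. Lower bounds and matching constructions

Section 3.1 describes encoders that minimize the risk. Section 3.2 treats arbitrary encoders, and Section 3.3 transfers those bounds to the training set size. Section 3.4 returns to the single-layer network of [1].

### 3.1. Training with two noise levels

Let $D=O=k+n$ with $k,n\ge1$, and consider
$$F=\operatorname{diag}(aI_k,\,bI_n),\qquad b\to\infty,\quad b^2/a\to0. \tag{13}$$
Every parameter is observed directly, with noise level $1/a$ or $1/b$. The posterior concentrates at the true parameter.

**Theorem 6.** *Fix $\alpha$, $k$, $n$ and $N\ge k$, and put*
$$r=\min\{n,\max\{N-N_k,0\}\}.$$
*Along a sequence satisfying (13), take any encoders of rank at most $N$ with $\mathcal R\le\mathcal R_N+o(b^2)$. Then:*

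*(i) $\mathbb E|\mu-m|^2\to n-r$, while $\mu_{\rm post}-\mu\to0$ and $\Gamma_{\rm post}\to0$ in probability.*

*(ii) If $N\le N_k$, the last $n$ coordinates of $\mu_{\rm post}$ tend to the prior mean $0$ in probability.*

*(iii) If $N<N_k+n$, then $\mathrm{TV}\to1$ in probability.*

*Proof.* Set $h_a=1+a^2$, $h_b=1+b^2$ and $\tau=\sqrt{\lambda h_a}$. Then $h_b=o(\tau)$ and $\tau=o(h_a)$. A prime denotes the first $k$ coordinates or the corresponding diagonal block, and a double prime denotes the last $n$. The vector $X=H^{-1/2}Y$ is standard Gaussian, and
$$m'=\sqrt{1-1/h_a}\,X',\qquad m''=\sqrt{1-1/h_b}\,X''.$$

Let $c$ be the coordinates of $(h_a/\lambda)^{1/4}C'$. The first $k$ rows of $C^{-1}$ are $((C')^{-1},0)$. Discarding the other rows in $\operatorname{tr}(\Gamma^{-1}B_\mu)=\|C^{-1}\|_F^2+|C^{-1}\mu|^2$ gives
$$\ell_Y\ge\ell'+h_b\left(\operatorname{tr}\Gamma''+|\mu''-m''|^2\right),\qquad\ell':=\tau\psi(\mu',c)+h_a|\mu'-m'|^2. \tag{14}$$

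Conversely, any pair $(\mu',c)$ can be completed to an encoder. Take $C=\operatorname{diag}(C',(\lambda/h_b)^{1/4}I_n)$, and let $\mu''$ agree with $m''$ in $\rho$ coordinates and vanish in the others. This adds at most $\rho$ to the rank, and the risk is at most
$$\mathbb E\ell'+h_b(n-\rho)+3n\sqrt{\lambda h_b}. \tag{15}$$

*First comparison.* Take $\mu'=m'$, $\rho=0$, and a measurable selection $c\in M_V(X')$ for a subspace $V$ in (8). Since $\psi(m',c)\le\psi(X',c)$, we obtain $\mathcal R_N\le\tau(e_N+o(1))$. By (14), the given encoders satisfy
$$\mathbb E\psi(\mu',c)\le e_N+o(1),\qquad\mathbb E|\mu'-m'|^2\to0,\qquad\mathbb E\operatorname{tr}\Gamma'\to0. \tag{16}$$
The last limit uses $\operatorname{tr}\Gamma'\le(\tau/h_a)\psi$.

*Second comparison.* Keep the pair $(\mu',c)$ of the given encoder and complete it with $\rho=r$. The rank is at most $\min\{N,N_k\}+r\le N$. The finite term $\mathbb E\ell'$ cancels between (14) and (15), so
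$$\mathbb E\operatorname{tr}\Gamma''+\mathbb E|\mu''-m''|^2\le n-r+o(1). \tag{17}$$

*Passage to the limit.* By (16) and (17), the laws of $(X,\mu',c,\mu'')$ are tight. Every subsequence therefore has a further subsequence along which
$$(X,\mu',c,\mu'')\Longrightarrow(X,X',c^*,\nu)$$
in distribution. The vectors $(\mu',c,\mu'')$ are carried by affine subspaces of dimension at most $N$. By tightness these all meet a fixed ball, so we may assume that they converge. Their limit $\bar V$ has dimension at most $N$ and carries $(X',c^*,\nu)$.

In particular, $(X',c^*)$ is admissible. By (16) and Fatou's lemma, it attains $e_N$. Lemma 4 shows that $c^*$ is a function of $X'$, and that the projection of $\bar V$ onto its first two factors has dimension at least $\min\{N,N_k\}$. The fibres of this projection are thus translates of a subspace of $\mathbb R^n$ of dimension at most $r$.

Let $P$ be the orthogonal projector onto the complement of that subspace. Then $P\nu$ is an affine function of $(X',c^*)$, so it is independent of $X''$. Consequently,
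$$\liminf\mathbb E|\mu''-m''|^2\ge\mathbb E|P\nu-PX''|^2=\mathbb E|P\nu|^2+\operatorname{rank}P\ge\mathbb E|P\nu|^2+n-r.$$
Comparison with (17) gives
$$P\nu=0,\qquad\mathbb E\operatorname{tr}\Gamma''\to0,\qquad\mathbb E|\mu''-m''|^2\to n-r.$$

*Conclusions.* By (2), $|\mu_{\rm post}-\mu|\le\operatorname{tr}\Gamma$ and $\|\Gamma_{\rm post}\|\le(\operatorname{tr}\Gamma)^2/\lambda$. With (16), this proves (i). If $r=0$, then $P=I$ and $\nu=0$, which proves (ii).

If $r<n$, then $|\mu-m|$ converges in distribution to $|\nu-X''|\ge|PX''|$, which is almost surely positive. By (4), $\mathrm{TV}\le t<1$ forces $|\mu-m|\le K_{\alpha,t}/\sqrt{h_b}$. The probability of this event tends to zero, which proves (iii).

Since the initial subsequence was arbitrary, the conclusions hold along the whole sequence. ∎

**Corollary 7.** *Let $D\ge2$ and $1\le N\le(D-1)(D+2)/2$. There is a sequence of diagonal forward maps along which, for every fixed $\alpha$, all encoders of rank at most $N$ with $\mathcal R\le\mathcal R_N+1$ satisfy $\mathrm{TV}\to1$ in probability.*

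*Proof.* Apply Theorem 6 with $k=\min\{N,D-1\}$, for which $k\le N\le N_k$. ∎

*Remark.* The largest width in Corollary 7 is only $D+1$ below the width at which all minimizers are exact. The failure can also involve few accurate measurements. Since $N_{44}=1034$, in the limit (13) a layer of $1000$ neurons is used up by $44$ of them, however many other parameters are observed.

### 3.2. Denoising problem

We now consider a perfectly conditioned problem and allow the encoder to be chosen in any way. Write $\log_+=\max\{\log,0\}$ and
$$\Phi(D,N)=\min\left\{\tfrac12\log D,\ \log_+\frac{D^2}{N}\right\}.$$

**Theorem 8.** *Fix $s>0$ and $\alpha$, and let $F=sI_D$. There is a constant $K=K(s,\alpha)$ such that the following hold for encoders of rank at most $N$.*

*(i) Every encoder satisfies $\mathbb E\,\mathrm{KL}\ge\Phi(D,N)-K$.*

*(ii) If $D\to\infty$ and $N=o(D^2)$, then $\mathrm{TV}\to1$ in probability.*

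*(iii) If $D\to\infty$ and $\mathrm{TV}\to0$ in probability, then $\liminf N/D^2\ge\frac12$.*

*(iv) If $N\ge D$, some encoder satisfies $\mathbb E\,\mathrm{KL}\le\Phi(D,N)+K$.*

*Proof.* We use the notation (7). Constants depend only on $s$ and $\alpha$ and may change between lines. For each $J$, the matrix $[L]$ is a linear function of the encoder output. It therefore lies almost surely in a fixed linear space $\mathcal V$ of dimension at most $N+1$, consisting of matrices supported on $i>j>J$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$.

(i) We may assume that $D$ is large and $N\le D^2/2$, since otherwise $\Phi$ is bounded. Choose $J=\lceil\max\{\sqrt D,N/D\}\rceil$. Then $J<D$ and $\log(D/J)\ge\Phi-\log2$. Let $\Omega$ be the event
$$\frac{vD}2\le|m|^2\le2D,\qquad\frac{vJ}2\le\sum_{j\le J}m_j^2\le2J,\qquad\max_jm_j^2\le4\log D.$$
Gaussian and chi-square tail bounds give $\mathbb P(\Omega^c)\le K/D$.

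The variables $m_im_j$, $i>j$, are orthogonal in $L^2$ with second moment $v^2\le1$. Hence
$$\Xi:=\frac{\|\Pi[mm^T]\|_F^2}{DJ}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le\frac{N+1}{DJ}\le2.$$

Suppose that $\Omega$ holds and $\mathrm{KL}\le\log D$. Lemma 1 gives
$$|\mu-m|^2\le K\log D. \tag{18}$$
Since $J\ge\sqrt D$, the ratios $S_D/D$ and $S_J/J$, evaluated at $\mu$, are bounded above and below by positive constants. Moreover,
$$\max_j\mu_j^2\le K\log D\le S_J/4,\qquad\|\mu\mu^T-mm^T\|_F^2\le KD\log D\le KDJ.$$
Now (3) and (10) yield
$$\mathrm{KL}\ge\Phi-K(1+\Xi). \tag{19}$$
This inequality is trivial when $\mathrm{KL}>\log D$, so it holds on all of $\Omega$. Taking expectations proves (i).

(ii) Here $\Phi\to\infty$. On $\Omega\cap\{\mathrm{TV}\le t\}$ with $t<1$, (4) gives (18) and hence (19). On the same event, $\mathrm{KL}\le K_t$ by Lemma 1. Thus $\Xi\ge(\Phi-K_t)/K-1$ there, and Markov's inequality shows that the probability of the event tends to zero.

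(iii) Suppose that $N\le(\frac12-2\epsilon)D^2$ along a subsequence, with $0<\epsilon<\frac14$, and take $J=\lceil\epsilon D\rceil$. By Lemma 1 and (4), $\mathrm{KL}\to0$ in probability and $|\mu-m|$ is bounded in probability. The law of large numbers then gives
$$\max_{J\le j\le D}\left|\frac{S_j}{vj}-1\right|\to0\quad\text{in probability}.$$

Define $A_{ij}=m_im_j/(vj)$ for $i>j>J$, with the other entries zero. The norm $\|A\|_F\le|m|^2/(vJ)$ is bounded in $L^4$. Also $\|\mu\mu^T-mm^T\|_F/J\to0$ in probability. By (6), $\|[\Lambda(\mu)]-A\|_F\to0$ in probability. By (9), the distance from $A$ to $\mathcal V$ therefore tends to zero in probability, and in $L^2$ by uniform integrability.

However, the entries of $A$ with $i>j>J$ are orthogonal in $L^2$ with second moments at least $D^{-2}$. Thus
$$\mathbb E\operatorname{dist}(A,\mathcal V)^2\ge\frac{\binom{D-J}{2}-N-1}{D^2}\ge\epsilon-o(1),$$
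a contradiction.

(iv) For $N\ge N_D$, use Proposition 3. Otherwise set $\mu=m$ and $\beta^2=1+|m|^2$.

If $N\le4D^{3/2}$, take $G=I$. The rank is $D$ and $Z=B_m^{-1}$. By (3) and Lemma 1, $\mathrm{KL}\le\log\beta+\lambda/2$. Jensen's inequality gives $\mathbb E\,\mathrm{KL}\le\frac12\log D+K$, which suffices in this range.

If $4D^{3/2}<N<N_D$, put $J=\lfloor N/D\rfloor-1$, so that $3\le J<D$ and $J\ge N/(2D)$. Let $u=(m_1,\dots,m_J,0,\dots,0)^T$ and
$$G=I-\frac{uu^T}{|u|^2}+\frac{mm^T}{\beta}.$$
The leading $J\times J$ block $G_1$ has eigenvalue $|u|^2/\beta$ along $m_{\le J}$ and eigenvalue one on its complement. Hence $m_{\le J}^TG_1^{-1}m_{\le J}=\beta$, and the Schur complement of $G_1$ is the identity. It follows that $G$ is almost surely positive definite, with determinant $|u|^2/\beta$, and that the last $D-J$ columns of $L$ are constant. The rank is at most $D+JD\le N$.

The matrix
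$$B_m^{-1/2}G=B_m^{-1/2}\left(I-\frac{uu^T}{|u|^2}\right)+\frac{mm^T}{\beta^2}$$
has norm at most two and is the identity on $\{u,m\}^\perp$. Therefore $\|Z\|\le4$, $\operatorname{tr}Z\le D+6$ and $\det Z=|u|^4/\beta^4$. By (3) and Lemma 1,
$$\mathrm{KL}\le\log\frac{\beta^2}{|u|^2}+3+2\lambda.$$
Finally, $\mathbb E\beta^2\le1+D$ and $\mathbb E|u|^{-2}=1/(v(J-2))$. Jensen's inequality gives $\mathbb E\,\mathrm{KL}\le\log(D^2/N)+K$. ∎

*Remark.* The formula for $\Phi$ has a transition at $N=D^{3/2}$. For $D\le N\le D^{3/2}$, no encoder improves on a constant proxy covariance by more than an additive constant.

### 3.3. Training over a finite dataset

With weight decay, the usual representer argument bounds the rank by the number of samples, however wide the network is.

**Corollary 9.** *Let $F=sI_D$ and $z(y)=W\phi(y)+z_0$, where $\phi$ is any feature map, possibly learned. Suppose that, for some $\gamma>0$ and some observations $y^{(1)},\dots,y^{(M)}$, the function*
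$$\frac1M\sum_{i=1}^M\ell_{y^{(i)}}\big(z(y^{(i)})\big)+\gamma\|W\|_F^2$$
*is stationary with respect to $W$. Then parts (i)–(iii) of Theorem 8 hold on a fresh observation, with $M$ in place of $N$.*

*Proof.* Let $g_i$ be the gradient of the $i$-th loss with respect to the encoder output. Stationarity gives
$$W=-\frac1{2\gamma M}\sum_{i=1}^Mg_i\,\phi(y^{(i)})^T.$$
The encoder therefore has rank at most $M$. ∎

*Remark.* The proof uses only differentiability of the training loss. It also covers the sample-mean loss of [1], with any fixed set of draws.

### 3.4. Single-layer encoders and a corrected loss

By Proposition 3, a single affine layer cannot be exact on the denoising problem. The next result shows how [1, Corollary 4] fails when the loss is averaged over observations.

**Proposition 10.** *Let $F=sI_D$ and $z(y)=Wy+z_0$. The risk has a stationary point in $(W,z_0)$ at which, for every $y$, at least $D-1$ eigenvalues of $\Gamma_{\rm post}$ equal $g^2$ times the posterior variance. Here $g^2\in(1,2)$ depends only on $s$ and $\alpha$, and $g^2\to2$ as $s\to\infty$ with $\alpha$ fixed.*

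*Proof.* We use symmetric criticality [12]. The risk is differentiable in the weights, because the integrand and its gradient grow at most exponentially in $|y|$, locally uniformly in the weights. For a diagonal sign matrix $\Sigma$, the transformation
$$(\mu(y),C(y))\mapsto(\Sigma\mu(\Sigma y),\ \Sigma C(\Sigma y)\Sigma)$$
changes the signs of some weights and preserves the risk.

The networks fixed by all these transformations have $\mu_i=\theta_im_i$ and constant $G=\operatorname{diag}(g_i)$. At such a network the gradient is also fixed, so stationarity within this family suffices. On this family,
$$\mathcal R=\sqrt{\lambda h}\,\sum_i\left(g_i+\frac{1+v\theta_i^2}{g_i}+\kappa v(1-\theta_i)^2\right).$$
Choose the same minimizer $(g,\theta)$ in every summand. It satisfies $g^2=1+v\theta^2$ and $\theta=\kappa g/(1+\kappa g)$. Then $Z=g^2B_\mu^{-1}$. Both $v$ and $\theta$ lie in $(0,1)$ and tend to one as $s\to\infty$. ∎

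All these obstructions come from the term $\lambda\|\mu\|^2_{\Gamma^{-1}}$ in (1), which couples the proxy covariance to the data. Deleting it gives
$$\tilde\ell_y(\mu,\Gamma)=\lambda\operatorname{tr}\Gamma^{-1}+\operatorname{tr}(H\Gamma)+\|\mu-m\|_H^2.$$
Like (1), this loss has no logarithmic term and needs no parameter samples.

**Proposition 11.** *For any $F$, minimize the empirical mean of $\tilde\ell_y$ over single-layer encoders, on a dataset containing $O+1$ affinely independent observations. Every global minimizer satisfies $\mathcal N(\mu(y),\lambda^{-1}\Gamma(y)^2)=p_y$ for all $y$.*

*Proof.* The unique minimizer of $\tilde\ell_y$ is $\mu=m(y)$, $\Gamma=\sqrt\lambda\,H^{-1/2}$. Its coordinates are affine in $y$, so one layer attains it for every $y$ at once. Any global minimizer agrees with this affine map on the dataset, and hence everywhere. ∎

## 4. Conclusions

The single-observation guarantee of the eUQ-VAE extends to a shared encoder, for all linear problems, exactly when the output layer receives at least $D(D+3)/2$ features. Up to $(D-1)(D+2)/2$ features, minimizing the expected loss can produce an estimate that is asymptotically singular with respect to the posterior (Section 3.1). On the denoising problem, any training procedure needs $(\frac12-o(1))D^2$ features for a vanishing total variation error (Section 3.2). A dense output layer then has order $D^4$ weights. With weight decay, order $D^2$ training observations are also necessary (Section 3.3). The corrected loss needs one layer and $O+1$ observations (Section 3.4).

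The results have some limitations. They concern an affine output layer with the Cholesky parametrization and the transformation (2). An architecture that builds $\mu\mu^T$ into the proxy covariance is not covered, and we have not analyzed the loss of [3]. Theorem 6 gives no convergence rate and describes near-global minimizers, which a particular optimizer need not reach. Our problems differ from the numerical tests of [1]. Proposition 10 agrees in sign with the variance overestimation reported there, but it does not establish its cause. Finally, the corrected loss is proved exact only for linear forward maps.
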